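# Signal Complexity of Adaptive Mean Field Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

An Adaptive Mean Field Correlated Equilibrium (AMFCE), introduced by Zhao et al. as a target for imitation learning, coordinates a population through signals drawn independently over time from a finite set. We ask how large this set must be to support the highest equilibrium return. With $S$ states, $A\ge2$ actions and horizon $T$, we show that $(SA^2)^{2^{T-1}}$ signals always suffice and that the double exponential cannot be removed. In one fixed Lipschitz game with 13 states and 3 actions, the best return of an exact AMFCE with $Z\ge2$ signals is $\min\{T+1,\lfloor\log_2\log_2Z\rfloor+2\}$. Doubly exponential growth also occurs for a reward that is a rational function of the population, while a fixed polynomial game needs at most exponentially many signals. If incentives and return may each be off by $\epsilon$, the worst case over continuous games with 13 states, 3 actions and uniformly bounded rewards is $\Theta(T^3\epsilon^{-2}\log(1/\epsilon))$ signals, for large $T$ and $2^{-2^{T/4}}\le\epsilon\le1/T$. Finally, for games given by formulas, approximating the best return of an exact AMFCE is 2-NEXP-hard, even with 31 states and a horizon written in unary.

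## 1 Introduction

Mean Field Games (MFGs) describe a large population through one representative agent and a state distribution. When a mediator, such as a routing service, makes recommendations to the agents, the natural solution concept is a correlated equilibrium. Zhao et al. [24] proposed AMFCE as a version in which agents cannot foresee future signals. They proved that it exists and includes the Mean Field Nash Equilibrium (MFNE), and they built Mean Field Correlated Imitation Learning (MFCIL) on it.

An MFNE is an AMFCE with one signal. Everything that AMFCE adds therefore depends on the size of the signal space. MFCIL fixes this space in advance, with at most four signals in its numerical tasks, and updates the signal distribution by a gradient method. One would like to strengthen the existence theorem to say that a small signal space supports the best equilibrium, and that this equilibrium can be found. For correlated equilibria of normal-form games, both statements follow from linear programming.

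We show that both fail for AMFCE. The mediator does not observe the population, yet its recommendations must be obeyed at every population that can arise. Each past signal history thus puts its own constraint on the current signal distribution. Meeting $N$ such constraints can take $N$ signals, which leaves $N^2$ histories for the next step.

Our results are as follows.

- **Exact equilibria.** The worst-case number of signals is $2^{\Theta(2^T)}$. The lower bound holds in one Lipschitz game that does not depend on $T$. At horizon 10, its best AMFCE needs $2^{512}$ signals (Theorems 4.2 and 5.5).
- **Regularity.** A quadratic kernel with a rational reward can still force doubly exponential growth. Polynomial games with bounded degree, actions and decision states need at most $2^{O(T)}$ signals. This order is attained when $O(T)$ states without decisions are allowed (Theorems 4.2 and 5.7).
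- **Approximate equilibria.** For continuous games with 13 states, 3 actions and uniformly bounded rewards, we determine the worst case up to a constant factor when $T\ge1000$ and $2^{-2^{T/4}}\le\epsilon\le1/T$ (Theorems 4.2 and 5.8).
- **Computation.** For games given by formulas and any fixed $\alpha\in(0,1)$, it is 2-NEXP-hard to tell whether the best exact AMFCE has return $T+1$ or at most $T^\alpha$ (Theorem 5.9).

## 2 Related work

**Mean Field Equilibria and Imitation.** Campi and Fischer [8] and Muller et al. [17] introduced correlated equilibria of MFGs in which the mediator randomizes once. Campi, Cannerozzi and Tzouanas [7] treat optimal coarse correlated equilibria by linear programming. Ramponi et al. [19] and Lambrecht and Laurière [15] bound imitation gaps for Nash experts, without and with common noise. We know of no earlier bound on the number of signals needed by an optimal AMFCE.

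**Sparse and Optimal Correlated Equilibria.** Normal-form games have correlated equilibria of small support; see Germano and Lugosi [10] for exact equilibria and [2, 21] for approximate ones. The closest result to ours is due to Rudov, Sandomirskiy and Yariv [20]. They show that extreme symmetric correlated equilibria of a large one-shot game with $A$ actions are close to mixtures of at most $A(A-1)+1$ i.i.d. profiles. Our exact upper bounds iterate the same kind of constraint counting. Optimizing over correlated equilibria is NP-hard in several succinct and extensive-form models [18, 22]. Doubly exponential quantities also arise in concurrent games [11], where they measure how small a probability must be. Here they count distinct signals.

**Borrowed Techniques.** Our approximate upper bound combines the sampling method of Althöfer [1] and Lipton and Young [16] with Hoeffding's treatment of U-statistics [12]. The last step of the matching lower bound is a sparsity bound of the kind proved by Klein and Young [14], which we derive by the fourth moment method [3]. The rational example applies Elekes's incidence argument [9] to Bourgain's expanding polynomial [6]. Checking a tiling through two independent samples follows Bernstein et al. [4]. The new ingredient is the recursion by which the mediator's own signals create its later constraints.

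## 3 Preliminaries

### 3.1 Mean field games

A game has finite state and action spaces $\mathcal S,\mathcal A$ of sizes $S$ and $A\ge2$, an initial distribution $\mu_0$, a kernel $P(\cdot|s,a,\mu)$ and a reward $r(s,a,\mu)$. As in the existence theorem of [24], $P$ and $r$ are continuous in the population distribution $\mu$, and $|r|\le r_{\max}$. Time runs over $0,\dots,T$ with $T\ge1$, and the discount factor is 1.

A *decision state* is a state at which $P$ or $r$ depends on the action. We call $P$ or $r$ *polynomial* if it agrees with a polynomial in $\mu$ on a polytope containing every reachable distribution. We call it *rational* if it agrees there with a rational function that has no pole on the polytope.

### 3.2 Adaptive Mean Field Correlated Equilibrium

A *profile with $Z$ signals* consists of distributions $\rho_t$ on a set of size $Z$ and policies $\pi_t(a|s,z)$. The signals $z_t\sim\rho_t$ are independent. An agent in state $s$ is privately recommended an action drawn from $\pi_t(\cdot|s,z_t)$, and the population moves by
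$$\mu_{t+1}=\sum_{s,a}\mu_t(s)\,\pi_t(a|s,z_t)\,P(\cdot|s,a,\mu_t).$$
The *return* of the profile is $J=\mathbb E\sum_{t=0}^Tr(s_t,a_t,\mu_t)$.

Let $Q_t(s,a,\mu,z)$ be the expected reward from time $t$ on, given $(s_t,a_t,\mu_t,z_t)=(s,a,\mu,z)$, of an agent that obeys afterwards. For a swap $u:\mathcal A\to\mathcal A$, put
$$\Delta_t(s,\mu,u)=\sum_{z,a}\rho_t(z)\pi_t(a|s,z)\big[Q_t(s,u(a),\mu,z)-Q_t(s,a,\mu,z)\big].$$

**Definition 3.1 (AMFCE).** A profile is an $\epsilon$-AMFCE if $\Delta_t(s,\mu_t,u)\le\epsilon$ for all $t,s,u$ and every $\mu_t$ generated by a signal history of positive probability. An (exact) AMFCE is a $0$-AMFCE.

The case $\epsilon=0$ is the definition of [24], which imposes the condition along the flow generated by the realized signals.

## 4 Problem formulation

### 4.1 Signal complexity

**Definition 4.1 (Signal complexity).** Let $V_T(Z)$ be the highest return of an AMFCE with $Z$ signals, and let $\mathrm{OPT}=\sup_ZV_T(Z)$. The *signal complexity* $Z_\epsilon$ is the least $Z$ for which some $\epsilon$-AMFCE with $Z$ signals has return at least $\mathrm{OPT}-\epsilon$.

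The maximum defining $V_T(Z)$ exists. The AMFCEs with $Z$ signals form a nonempty set [24], and it is compact because it is defined by the continuous inequalities $\Pr(z_{0:t-1})\,\Delta_t(s,\mu_t,u)\le0$.

### 4.2 Difference from a population-aware mediator

Suppose that $\rho_t$ and $\pi_t$ could depend on $\mu_t$. At each pair $(t,\mu)$, only $SA(A-1)$ gains from single-action swaps and $S$ continuation values would have to be preserved. Carathéodory's theorem would then reduce any equilibrium to $SA^2+1$ signals, whatever the horizon. In an AMFCE, one $\rho_t$ must serve all reachable populations at once. Table 1 shows the effect.

| Games | Upper bound | Lower bound |
|---|---|---|
| Polynomial reward, kernel independent of $\mu$ | $O(1)$ | – |
| Polynomial reward and kernel | $2^{O(T)}$ | $2^{\Omega(T)}$, using $T+12$ states |
| Rational reward, polynomial kernel | $2^{O(2^T)}$ | $2^{\Omega((5/4)^T)}$ |
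| Lipschitz | $2^{O(2^T)}$ | $2^{2^{T-1}}$ |

*Table 1: Worst-case $Z_0$. Degrees and the numbers of actions and states are bounded. In the second row, only the number of decision states needs to be bounded.*

### 4.3 Upper bounds

**Theorem 4.2.** Consider an AMFCE with return $J$ and any finite number of signals.

(a) There is an AMFCE with return $J$ and at most $(SA^2)^{2^{T-1}}$ signals. In particular, $\mathrm{OPT}$ is attained.

(b) If $P$ and $r$ are polynomial of degree at most $D$ and there are $S_0$ decision states, then $((D+1)^T+1)^{S_0A}$ signals suffice. If moreover $P$ does not depend on $\mu$, then $(D+2)^{S_0A}$ signals suffice.

(c) For $0<\epsilon\le1/2$, there is an $\epsilon$-AMFCE with return at least $J-\epsilon$ and $O(T^3\epsilon^{-2}\log(T/\epsilon))$ signals. The constant depends only on $S$, $A$ and $r_{\max}$.

Appendix A.1 contains the proof.

## 5 Lower bounds for AMFCE

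All our games simulate a simple process. In each round, the mediator chooses the law of an input $y$, and the input updates a register $x$. The law must pass some tests at every value that the register may hold.

**Definition 5.1 (Audit system).** An audit system with $L\le T$ rounds consists of a point $x_0\in[0,1]^q$ and, for $0\le t<T$ and $1\le j\le m$, continuous maps
$$F_t:[0,1]^q\times[0,1]^p\to[0,1]^q,\qquad g_{t,j}:[0,1]^q\times[0,1]^p\to[-1,1].$$
For $t<L-1$, put $\hat g_{t,j}=g_{t,j}$. The last round collects all the remaining tests:
$$\hat g_{L-1,j}(x,y)=\sum_{t=L-1}^{T-1}g_{t,j}(x_t,y),\qquad x_{L-1}=x,\quad x_{t+1}=F_t(x_t,y).$$
Finitely supported laws $\nu_0,\dots,\nu_{k-1}$ on $[0,1]^p$, with $k\le L$, generate the sets $X_0=\{x_0\}$ and $X_{t+1}=F_t(X_t\times\operatorname{supp}\nu_t)$. They *pass with slacks $\eta_t$* if
$$\int\hat g_{t,j}(x,y)\,d\nu_t(y)\le\eta_t\qquad\text{for all }t<k,\ x\in X_t,\ j\le m.$$
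They *pass exactly* if all slacks are zero. The system is *stationary* if $L=T$, the maps $F$ and $g_j$ do not depend on $t$, and $x_0$ lies in the range of $F$.

**Lemma 5.2.** Every audit system has an associated game with $3p+2q+m+6$ states, $m+1$ actions and $r_{\max}=3$. For a stationary system, the game has two fewer states and does not depend on $T$. Each profile determines numbers $\bar c_0,\dots,\bar c_{L-1}\in[0,1]$, and the following hold.

(i) The return is $J=\sum_{t=0}^T\prod_{i<\min(t,L)}\bar c_i$.

(ii) If an $\epsilon$-AMFCE with $Z$ signals has $\bar c_0,\dots,\bar c_{k-1}>0$, then some laws $\nu_0,\dots,\nu_{k-1}$, each with at most $Z$ atoms, pass with slacks $\epsilon/\bar c_t$.

(iii) If $\nu_0,\dots,\nu_{L-1}$ pass exactly and each has at most $Z$ atoms, then some AMFCE with $Z$ signals has return $T+1$.

Appendix A.2 builds the game. Each test is a bet that some agents may take, and $\bar c_t$ is the probability that they are told not to bet. By (i), always $J\le T+1$, and for $1\le k\le L$,
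$$J>k\quad\Longrightarrow\quad\bar c_0,\dots,\bar c_{k-1}>0.\tag{1}$$

**Example 5.3 (Grid system).** Fix $m\ge2$. The register is a pair $(x,\delta)$ starting at $(0,1/m)$, the input is a scalar, and
$$F(x,\delta,y)=\big(\min\{1,x+\delta y\},\ \delta^2\big),\qquad g_j(x,\delta,y)=\delta^2-\Big(\delta-2\Big|y-x-\frac{j-1}m\Big|\Big)_+ .$$
This system is stationary, since $F(0,m^{-1/2},0)=(0,1/m)$. Write $\delta_t=m^{-2^t}$ and $G_t=\{0,\delta_t,2\delta_t,\dots,1-\delta_t\}$.

**Lemma 5.4.** Laws $\nu_0,\dots,\nu_{k-1}$ pass the grid system exactly if and only if each $\nu_t$ is uniform on $G_t$. In that case $X_t=(G_t\cap[0,1/m))\times\{\delta_t\}$ for $t\le k$.

The size of $G_t$ is squared in every round, which gives our main result.

**Theorem 5.5.** For each $m\ge2$, there is a game with $m+11$ states, $m+1$ actions, and Lipschitz kernel and reward such that, for all $T\ge1$ and $Z\ge m$,
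$$V_T(Z)=\min\{T+1,\ \lfloor\log_2\log_mZ\rfloor+2\}.$$
For $Z<m$ we have $V_T(Z)=1$. Hence $Z_0=m^{2^{T-1}}$.

Theorem 4.2(a) is therefore sharp up to a constant power. The same game limits what an imitation learner can represent by an exact equilibrium.

**Corollary 5.6.** Take $m=2$, and let the expert be an optimal AMFCE. Consider any AMFCE with $Z\ge2$ signals and any time $t$ with $\log_2\log_2Z+3\le t\le T$. Its law of $s_t$ is at total variation distance at least $1/5$ from the expert's.

These three statements are proved in Appendix A.3. The tests of the grid system have a kink, but doubly exponential growth does not require one.

**Theorem 5.7.** (a) There are a constant $c>0$ and a game with 13 states, 5 actions, a quadratic kernel and a rational reward with the following properties for every $T$. The optimum is $\mathrm{OPT}=T+1$. For integers $1\le k\le T$, every AMFCE with return above $k$ has at least $2^{c(5/4)^k}$ signals.

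(b) For $\ell\ge4$ and $T=4\ell+2$, there is a polynomial game of degree at most 4 with $T+12$ states, two decision states and 3 actions in which $Z_0\ge2^\ell$.

Appendix A.4 contains the proof. We next show that the bound for approximate equilibria is also tight, including its logarithm.

**Theorem 5.8.** Let $T\ge1000$ and $2^{-2^{T/4}}\le\epsilon\le1/64$. There is a continuous game with 13 states, 3 actions, $r_{\max}=3$ and $\mathrm{OPT}=T+1$ in which every $\epsilon$-AMFCE with return at least $\frac34(T+1)$ has at least
$$\frac{T^3\log_2(1/\epsilon)}{8000\,\epsilon^2}$$
signals.

This matches Theorem 4.2(c) up to a constant factor when $\epsilon\le1/T$. The game and its modulus of continuity depend on $T$ and $\epsilon$. Appendix A.5 contains the proof.

Finally, a signal space of doubly exponential size can hold a computation of doubly exponential length.

**Theorem 5.9.** Fix $\alpha\in(0,1)$. Consider games with 31 states, 3 actions, rational $\mu_0$ and $T$ in unary, whose kernel and reward are formulas in $\mu$ built from rational constants and $+,-,\times,\min,\max$. Distinguishing $\mathrm{OPT}=T+1$ from $\mathrm{OPT}\le T^\alpha$ is 2-NEXP-hard under polynomial-time reductions.

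By the time hierarchy theorem, no exponential-time algorithm solves this problem. Appendix A.6 contains the proof.

## 6 Conclusion

The existence theorem for AMFCE extends to optimal equilibria with a bounded number of signals, but the bound is doubly exponential in the horizon and is sharp even for a fixed Lipschitz game. The growth disappears if the mediator may observe the population. It becomes polynomial if a small violation of the incentive constraints is allowed.

Three questions remain open. We do not know the right base, between $5/4$ and $2$, for rational games. We do not know whether one fixed polynomial game can need exponentially many signals. We also do not know the order of $Z_\epsilon$ when the Lipschitz constants are held fixed.

## A Proof

### A.1 Proof of Theorem 4.2

Call $\sigma_t=\pi_t(\cdot|\cdot,z_t)$ the *rule* at time $t$. The rules are independent. For a fixed sequence $\sigma$ of rules, let $J(\sigma)$ be the return. Let $\Gamma_{t,s,u}(\sigma)$ be the gain of an agent that is in state $s$ at time $t$, applies $u$ once, and then obeys. Then
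$$J=\mathbb E\,J(\sigma),\qquad \Delta_t(s,\mu_t,u)=\mathbb E[\Gamma_{t,s,u}(\sigma)\mid z_{0:t-1}].\tag{2}$$

Suppose we replace $\rho_k$ by a distribution whose support is contained in that of $\rho_k$. The gains at times $t>k$ are unchanged at every surviving history. The return and the gains at times $t\le k$ are linear in $\rho_k$. By Carathéodory's theorem, any $d$ linear quantities can be preserved by such a replacement with at most $d+1$ atoms.

**(a)** The gain of a swap is a sum of gains of swaps that change one action. So $C=SA(A-1)$ inequalities per history suffice. Put $K=C+2\le SA^2$.

Since $Q_T=r$ does not depend on $z_T$, we may replace $\sigma_T$ by its mean and use one signal at time $T$. Now replace $\rho_0,\dots,\rho_{T-1}$ in this order. At stage $k$, preserve the return and all gains at times $t\le k$. We claim that $\rho_k$ needs at most $K^{2^k}$ atoms.

If the claim holds before stage $k$, there are at most $K^{2^t-1}$ histories of length $t$ for each $t\le k$. The number of atoms needed is then at most
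$$b_k=2+C\sum_{t\le k}K^{2^t-1}.$$
Here $b_0=K$. For $k\ge1$, induction gives
$$b_k\le K^{2^{k-1}}+CK^{2^k-1}\le(C+1)K^{2^k-1}\le K^{2^k}.$$
Relabeling the signals at each time finishes the proof.

**(b)** Fix $k$ and all rules other than $\sigma_k$. Only the $S_0A$ entries of $\sigma_k$ at decision states matter. Consider the population, or the state law of an agent that deviates at a time $t\le k$. At time $k+1$, both have degree at most 1 in these entries. Each later transition multiplies the degree bound by $D+1$. The expected reward at time $k+i$ therefore has degree at most $(D+1)^i$.

Thus $J(\sigma)$ and all $\Gamma_{t,s,u}(\sigma)$ with $t\le k$ have degree at most $d=(D+1)^T$. If $P$ does not depend on $\mu$, the state laws keep degree at most 1, and we may take $d=D+1$. There are at most $(d+1)^{S_0A}$ monomials of degree at most $d$, including the constant. Replace each $\rho_k$ in turn while preserving their means.

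**(c)** For each $t$, draw $Z$ independent copies of $\sigma_t$, and let the new signal select one uniformly. Put $\Lambda=(T+1)r_{\max}$, so that $|\Gamma_{t,s,u}|\le2\Lambda$.

Fix $t,s,u$ and a new signal history of length $t$, and condition on the copies drawn for times before $t$. The new gain is the average of $\Gamma_{t,s,u}$ over all index tuples in $\mathbb Z_Z^{T-t+1}$. Partition these tuples into the cosets of the diagonal subgroup. Within a coset, the $Z$ terms are independent, and by (2) they have a common nonpositive mean.

Hoeffding's lemma bounds the moment generating function of each coset average. By convexity, the same bound holds for the full average. So the new gain exceeds $\epsilon$ with probability at most $\exp(-Z\epsilon^2/(8\Lambda^2))$. The same bound applies to the event that the new return is below $J-\epsilon$.

There are at most $2(T+1)Z^TSA^A$ such events. Some draw avoids them all whenever
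$$Z>8\Lambda^2\epsilon^{-2}\big(T\ln Z+\ln(2(T+1)SA^A)\big).$$
This holds for some $Z=O(T^3\epsilon^{-2}\log(T/\epsilon))$. ∎

### A.2 Proof of Lemma 5.2

We first let the kernel and reward depend on time, and remove this dependence below. The actions are $0,\dots,m$. The states form groups of equal mass $\kappa$, and no agent ever changes group. Each group has a *reading*, which is a linear function of $\mu$.

| Group | States | Reading |
|---|---|---|
| Input $i\le p$ | $I^i,I^i_0,I^i_1$ | $y_i(\mu)=2\mu(I^i_1)/\kappa$ |
| Register $i\le q$ | $R^i_0,R^i_1$ | $x_i(\mu)=\mu(R^i_1)/\kappa$ |
| Auditors | $W,B_0,\dots,B_m$ | $c(\mu)=2\mu(B_0)/\kappa$ |
| Flag | $E_0,E_1$ | $f(\mu)=\mu(E_1)/\kappa$ |

**Kernel and reward.** Put $F_{-1}\equiv x_0$ and $g_{-1,j}\equiv0$. At times $t<L$, agents move as follows.

- From $I^i$, action 0 leads to $I^i_0$ and any other action leads to $I^i_1$. From $I^i_0$ and $I^i_1$, the agent returns to $I^i$.
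- An agent in register $i$ moves to $R^i_1$ with probability equal to coordinate $i$ of $F_{t-1}(x(\mu),y(\mu))$, and otherwise to $R^i_0$.
- From $W$, action $j$ leads to $B_j$. From $B_j$, the agent returns to $W$.
- A flag agent moves to $E_1$ with probability $f(\mu)c(\mu)$, and otherwise to $E_0$.

At times $t\ge L$, the register rule still applies, while input, auditor and flag agents stay where they are. The reward is
$$r_t(s,a,\mu)=f(\mu)c(\mu)+\sum_{j=1}^m\big(\mathbf 1\{s=B_j\}-\mu(B_j)\big)\,g_{t-1,j}(x(\mu),y(\mu)),$$
so $|r_t|\le3$.

Let $\mathcal D$ be the polytope on which every group has mass $\kappa$ and each of $I^1,\dots,I^p,W$ has mass $\kappa/2$. Every rule preserves $\mathcal D$, and the readings lie in $[0,1]$ on it. Outside $\mathcal D$ we cap the readings at 1. We start from the point $\mu_0\in\mathcal D$ with $c=f=1$ and all other readings zero.

**Removing time.** For a stationary system, choose the initial readings instead so that $F(x(\mu_0),y(\mu_0))=x_0$, and use $F$ and $g_j$ at all times. The resulting game does not depend on $t$ or $T$.

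Otherwise, add a clock register $\theta$ that starts at 0 and is updated to $\min\{1,\theta+1/T\}$. The functions $\chi_t=(1-|T\theta-t|)_+$, for $0\le t\le T$, sum to one, and $\chi_t=1$ at time $t$. Mix the time-$t$ kernels and rewards with weights $\chi_t$. This gives the stated number of states.

For Theorem 5.7(b) we use another clock. It is a group that walks along a chain of $T+1$ states, and $\chi_t$ is the mass of state $t$ of the chain divided by $\kappa$. These weights are linear in $\mu$. In this case we extend the game outside $\mathcal D$ by nearest-point projection onto $\mathcal D$.

**Proof of (i).** For $t<L$, put
$$c_t(z)=\pi_t(0|W,z),\qquad \bar c_t=\sum_z\rho_t(z)c_t(z),\qquad y_t(z)=\big(1-\pi_t(0|I^i,z)\big)_{i\le p}.$$
For $t\ge L$, put $y_t=y_{L-1}$. Define $x_{t+1}=F_t(x_t,y_t)$. Induction gives
$$x(\mu_{t+1})=x_t,\qquad y(\mu_{t+1})=y_t,\qquad f(\mu_t)c(\mu_t)=\prod_{i<\min(t,L)}c_i(z_i).\tag{3}$$
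Given the signals, $s_t$ has law $\mu_t$, so the sum in $r_t$ has mean zero. Independence of the signals now gives (i).

**Incentives.** An agent's actions affect its reward only through the terms $\mathbf 1\{s=B_j\}g_{t-1,j}$. Hence $\Delta_t=0$ at all states other than $W$, and at all times $t\ge L$.

An auditor that takes action $j$ at a time $t<L-1$ spends one step in $B_j$ and then returns to $W$. If it does so at time $L-1$, it remains in $B_j$ until time $T$. In both cases, with $\hat g_{t,0}=0$,
$$Q_t(W,j,\mu_t,z)-Q_t(W,0,\mu_t,z)=\hat g_{t,j}(x_t,y_t(z)).\tag{4}$$
Note that $x_t$ is determined by $z_{0:t-1}$.

**Proof of (ii).** Let $\nu_t$ be the law of $y_t(z)$ when $z$ has probability $\rho_t(z)c_t(z)/\bar c_t$. It has at most $Z$ atoms. Every $x\in X_t$ equals $x_t$ for some history of positive probability. At that history, by (4), the swap that changes only 0 to $j$ gains $\bar c_t\int\hat g_{t,j}(x,y)\,d\nu_t(y)$. This gain is at most $\epsilon$.

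**Proof of (iii).** At a time $t<L$, let the signal be $y\sim\nu_t$. Recommend action 1 at $I^i$ with probability $y_i$, and recommend action 0 in all other cases. Use one signal at later times. Then every $\bar c_t$ equals 1, and $X_t$ is exactly the set of possible values of $x_t$. By (4), the profile is an AMFCE. ∎

### A.3 Proof of Lemma 5.4, Theorem 5.5 and Corollary 5.6

**Lemma 5.4.** The formula for $X_t$ holds at $t=0$. Suppose it holds at $t$. The centers $x+(j-1)/m$ then run over all of $G_t$, so round $t$ requires
$$\int(\delta_t-2|y-e|)_+\,d\nu_t(y)\ge\delta_t^2\qquad\text{for all }e\in G_t.\tag{5}$$
The integrands are positive on disjoint intervals. Their sum is at most $\delta_t$, with equality only on $G_t$. The right sides also sum to $\delta_t$, so $\nu_t$ is supported on $G_t$. Now (5) says that $\nu_t(e)\ge\delta_t$ for each $e\in G_t$, so $\nu_t$ is uniform. Conversely, the uniform law satisfies (5).

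Finally, the numbers $x+\delta_ty$ with $x\in G_t\cap[0,1/m)$ and $y\in G_t$ are exactly the points of $G_{t+1}\cap[0,1/m)$. ∎

**Theorem 5.5.** Apply Lemma 5.2 to the grid system, with $p=1$ and $q=2$. The game has $m+11$ states. Its kernel and reward are built from polynomials by finitely many sums, products, minima and maxima, so they are Lipschitz. Put
$$k=\min\big\{T,\ \#\{t\ge0:m^{2^t}\le Z\}\big\}.$$
We show that $V_T(Z)=k+1$, which is the stated formula.

*Upper bound.* The case $k=T$ follows from Lemma 5.2(i). Let $k<T$, and consider an AMFCE with $Z$ signals. If $\bar c_0,\dots,\bar c_k$ were all positive, Lemmas 5.2(ii) and 5.4 would give $Z\ge m^{2^k}$, contrary to the definition of $k$. So
$$\bar c_i=0\quad\text{for some }i\le k,\tag{6}$$
and therefore $J\le k+1$.

*Attainment.* At times $t<k$, use the profile of Lemma 5.2(iii) with $\nu_t$ uniform on $G_t$. At times $k\le t<T$, use one signal, recommend action 1 at $W$, and choose the input as follows.

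Since the inputs from time $k$ on are deterministic, at most $1/\delta_k$ centers $x+(j-1)/m$ are possible at time $t$. The open intervals of length $\delta_t$ around them have total length at most 1, so they do not cover $[0,1]$. Choose $y_t\in[0,1]$ outside all of them. Every bet then pays $\delta_t^2>0$ at every history, so action 1 is optimal by (4). With one signal at time $T$, this is an AMFCE with return $k+1$. ∎

**Corollary 5.6.** Here $\kappa=1/5$. By (3) and the flag rule, $\mu_t(E_1)=\frac15\prod_{i<t-1}c_i(z_i)$. The expert has every $\bar c_i=1$, so it gives $E_1$ probability $1/5$. For an AMFCE with $Z$ signals, the hypothesis implies $k+2\le t\le T$. By (6), that profile gives $E_1$ probability zero at time $t$. ∎

### A.4 Proof of Theorem 5.7

**(a)** Take $p=q=1$, $x_0=1/6$, and
$$F(x,y)=\frac{(1+x)(1+x+y)}6,\qquad h(v,y)=\frac1{(1+v+y)^2}-\frac1{(1+v)(2+v)}.$$
The four tests are $\pm h(x,y)$ and $\pm h(x+2,y)$. The system is stationary. Its game has 13 states and 5 actions, with a quadratic kernel and a rational reward on $\mathcal D$.

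We have $\int_0^1h(v,y)\,dy=0$ for all $v\ge0$. For any finite $X_t$, Carathéodory's theorem therefore gives a finitely supported $\nu_t$ that passes round $t$ exactly. Hence $\mathrm{OPT}=T+1$.

Now let $\nu_0,\dots,\nu_{k-1}$ pass exactly. Put $N_t=|X_t|$ and $n_t=|\operatorname{supp}\nu_t|$.

*Many register values force many atoms.* The function $\psi(v)=\int h(v,y)\,d\nu_t(y)$ is rational. It is nonzero, because its residue at $v=-1$ is $-1$. It has a common denominator of degree $2n_t+2$ and is $O(v^{-3})$ at infinity, so it has at most $2n_t-1$ zeros. It vanishes on $X_t$ and on $X_t+2$. Thus
$$n_t\ge N_t+1.\tag{7}$$
Since $F$ is strictly increasing in each variable, $N_{t+1}\ge N_t+n_t-1\ge2N_t$.

*Many atoms create many register values.* Write $N=N_t$, and choose a set $Y$ of $N$ atoms of $\nu_t$. Put $U=1+X_t$ and $C=6X_{t+1}$. Then $a(a+y)\in C$ for all $a\in U$ and $y\in Y$. For distinct $a,a'\in U$, the line
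$$\{(a(a+y),\ a'(a'+y)):y\in\mathbb R\}$$
contains at least $N$ points of $C\times C$. Its slope is $\beta=a'/a\ne1$ and its intercept is $a^2\beta(\beta-1)$. These determine $(a,a')$, so we have $N(N-1)$ distinct lines.

The Szemerédi–Trotter theorem [23] states that $M$ points and $M'$ lines in the real plane have $O((MM')^{2/3}+M+M')$ incidences. Therefore
$$N^2(N-1)=O\big(|C|^{4/3}N^{4/3}+|C|^2+N^2\big).$$
It follows that $N_{t+1}\ge c_1N_t^{5/4}$ whenever $N_t\ge N^*$, for absolute constants $N^*$ and $0<c_1\le1$. Equivalently, $c_1^4N_{t+1}\ge(c_1^4N_t)^{5/4}$.

Since $N_t\ge2^t$, we have $N_t\ge N^*$ and $c_1^4N_t\ge2$ from some absolute time on. With (7), this gives $n_{k-1}\ge2^{c(5/4)^k}$ for a sufficiently small absolute $c>0$. The claim follows from (1) and Lemma 5.2(ii).

**(b)** Take $p=q=1$, $m=2$, $x_0=0$ and $L=\ell+1$, and use the chain clock. For $t<\ell$, put
$$F_t=\frac{x+y}2,\qquad g_{t,1}=\frac12-y^2,\qquad g_{t,2}=\frac12-(1-y)^2.$$
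Put $F_\ell=1-(x-y)^2$, and $F_t=x^2$ for $t>\ell$. The tests at times $t\ge\ell$ are zero, except that $g_{T-1,j}=2^{-\ell}-x$. The game has $T+12$ states and degree at most 4. Its decision states are $I^1$ and $W$.

In each of the first $\ell$ rounds the two tests sum to $2y(1-y)$, so only the uniform law on $\{0,1\}$ passes exactly. Thus $X_\ell=\{i2^{-\ell}:0\le i<2^\ell\}$. The last round requires
$$\int\big(1-(x-y)^2\big)^{8^\ell}\,d\nu_\ell(y)\ge2^{-\ell}\qquad\text{for all }x\in X_\ell.$$
The uniform law on $X_\ell$ satisfies this, so $\mathrm{OPT}=T+1$. If every atom is at distance at least $2^{-\ell-1}$ from some $x\in X_\ell$, the integral at that $x$ is at most $\exp(-2^{\ell-2})<2^{-\ell}$. Each point of $X_\ell$ therefore needs its own atom. Apply (1) and Lemma 5.2(ii). ∎

### A.5 Proof of Theorem 5.8

Take $p=q=1$, $m=2$, $x_0=0$ and $L=\lfloor T/2\rfloor$, so that the game has 13 states. Put $\lambda=\log_2(1/\epsilon)\ge6$ and $M=\lfloor1/(3\epsilon)\rfloor\ge2^{\lambda/2}$.

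**From tables to continuous maps.** Round $t$ has register codes $i/N_t$ for $0\le i<N_t$, input codes $e/n_t$ for $0\le e<n_t$, and tables $\gamma_{t,j}(i,e)\in[-1,1]$ specified below. Here $N_0=1$ and $N_{t+1}=N_tn_t$. Call $y$ *near* $e$ if $|y-e/n_t|\le1/(3n_t)$. Define
$$g_{t,j}(i/N_t,y)=\min\Big\{1,\ \min_e\big(\gamma_{t,j}(i,e)+6n_t|y-e/n_t|\big)\Big\}.$$
For $t<L-1$, define $F_t(i/N_t,y)=(in_t+e)/N_{t+1}$ when $y$ is near $e$. Extend these maps continuously by Tietze's theorem. For $t\ge L-1$, put $F_t(x,y)=x$ and $g_{t,j}=g_{L-1,j}$. Then $\hat g_{L-1,j}=(T-L+1)g_{L-1,j}$.

The value $g_{t,j}(i/N_t,y)$ equals $\gamma_{t,j}(i,e)$ at $y=e/n_t$. It is at least $\gamma_{t,j}(i,e)$ if $y$ is near $e$, and it equals 1 if $y$ is near no code.

Suppose that $\int g_{t,j}(i/N_t,y)\,d\nu_t\le\eta<1$ for all $i,j$. Then $\nu_t$ gives positive mass to inputs that are near a code. Condition on these inputs and round each to its code. Neither step increases the mean of a test. We obtain a law $\bar\nu_t$ with no more atoms than $\nu_t$ such that
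$$\sum_e\bar\nu_t(e)\gamma_{t,j}(i,e)\le\eta\qquad\text{for all }i,j.\tag{8}$$

**Rounds $t<L-1$.** Put $n_t=\min\{2N_t,M\}$ and
$$\gamma_{t,j}(i,e)=\frac1{n_t}-\mathbf 1\{e\equiv2i+j \pmod{n_t}\}.$$
By induction, $n_t=\min\{2^{2^t},M\}$. This equals $M$ for $t\ge T/4$, so
$$\log_2N_{L-1}\ge(T/4-3)\lambda/2.$$

**The last round.** Let $b$ be the largest power of two not exceeding $T^2/(200\epsilon^2)$, and put $k=\lfloor\log_2N_{L-1}\rfloor-4\log_2b$. Since $T\ge1000$ and $\lambda\ge6$,
$$k\ge\Big(\frac T8-\frac{19}2\Big)\lambda-8\log_2T-1\ge\frac{T\lambda}{10}.$$
Let $\mathcal W$ be a family of $b^4$ vectors in $\{\pm1\}^b$ such that the coordinates of a uniformly chosen member are unbiased and 4-wise independent. For example, evaluate the polynomials of degree at most 3 over $\mathbb F_b$ at every point, and apply a balanced map to $\{\pm1\}$.

Put $n_{L-1}=kb$, and view the input codes as $k$ blocks of length $b$. For $w\in\mathcal W$ and $\xi\in\{\pm1\}^k$, let $h_{\xi,w}=(\xi_1w,\dots,\xi_kw)$. Since $2^kb^4\le N_{L-1}$, we can map the register codes onto the pairs $(\xi,w)$. At a code mapped to $(\xi,w)$, both tables equal $\frac12(h_{\xi,w}-\bar h_{\xi,w})$, where $\bar h_{\xi,w}$ is the mean entry of $h_{\xi,w}$.

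All tables have mean zero under the uniform law on the input codes. These laws therefore pass exactly, and $\mathrm{OPT}=T+1$.

**The lower bound.** Consider an $\epsilon$-AMFCE with $Z$ signals and $J\ge\frac34(T+1)$. Since $T-L+1\ge(T+1)/2$, Lemma 5.2(i) gives $\bar c_t\ge1/2$ for all $t<L$. Take the laws $\nu_t$ of Lemma 5.2(ii). Their slacks are at most $2\epsilon$.

We claim that $X_t$ contains all $N_t$ register codes for every $t\le L-1$. This holds at $t=0$. If it holds at some $t<L-1$, then (8) applies with $\eta=2\epsilon$. The numbers $2i+j$ cover all residues modulo $n_t$, so $\bar\nu_t(e)\ge1/M-2\epsilon>0$ for every $e$. Thus $\nu_t$ has an atom near every code, and the claim holds at $t+1$.

In the last round, (8) therefore holds with $\eta=4\epsilon/T$. Suppose that $Z\le kb/2$. Let $v=(v_1,\dots,v_k)$ be $\bar\nu_{L-1}$ minus the uniform law, split into blocks. At least half of its entries equal $-1/(kb)$ and its entries sum to zero, so $\|v\|_1\ge1$.

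For uniform $w\in\mathcal W$, the variable $Y=\langle w,v_i\rangle$ satisfies $\mathbb EY^2=\|v_i\|_2^2$ and $\mathbb EY^4\le3\|v_i\|_2^4$. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{\|v_i\|_2}{\sqrt3}\ge\frac{\|v_i\|_1}{\sqrt{3b}}.$$
Summing over the blocks,
$$\max_{\xi,w}\langle h_{\xi,w},v\rangle=\max_w\sum_i|\langle w,v_i\rangle|\ge\frac1{\sqrt{3b}}.$$
So some table has mean at least $1/(2\sqrt{3b})>4\epsilon/T$ under $\bar\nu_{L-1}$, contradicting (8). Hence
$$Z>\frac{kb}2\ge\frac12\cdot\frac{T\lambda}{10}\cdot\frac{T^2}{400\epsilon^2}=\frac{T^3\lambda}{8000\,\epsilon^2}.\qquad∎$$

### A.6 Proof of Theorem 5.9

We reduce from the following 2-NEXP-hard tiling problem [5, 13]. The input consists of tiles $\{1,\dots,K\}$, relations $\mathsf H$ and $\mathsf V$ on them, and a word $w_0\cdots w_{\ell-1}$ of tiles. Put $n=2^{2^\ell}$. The question is whether some map $\tau:\{0,\dots,n-1\}^2\to\{1,\dots,K\}$ satisfies
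$$\tau(i,0)=w_i\ \ (i<\ell),\qquad(\tau(i,j),\tau(i+1,j))\in\mathsf H,\qquad(\tau(i,j),\tau(i,j+1))\in\mathsf V$$
wherever the terms are defined.

Take $m=2$, $L=\ell+4$ and $T=L^{\lceil1/\alpha\rceil}$. The input is $y=(y_1,y_2,y_3)$. The seven registers are $x,\delta,u,v,\omega_1,\omega_2,\omega_3$. They start at zero, except that $\delta=1/2$. A register keeps its value unless we say otherwise, and all tests at times $t\ge L$ are zero. We describe each round together with the laws that pass it exactly.

**Rounds $0,\dots,\ell-1$.** Run the grid system on $(x,\delta,y_1)$. By Lemma 5.4, afterwards $\delta=1/n$ and $x$ ranges over $G_\ell\cap[0,1/2)$.

**Rounds $\ell$ and $\ell+1$.** Apply the grid tests without updating $(x,\delta)$. Copy $y_1$ to $u$ in the first of these rounds and to $v$ in the second. By the argument following (5), $y_1$ is uniform on $G_\ell$ in both. So $(u,v)$ ranges over $G_\ell^2$.

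**Round $\ell+2$.** Copy $y$ to $\omega$, and use the tests
$$g^{\rm cell}=\delta^3-\big(\delta-2\max\{|y_1-u|,|y_2-v|\}\big)_+,\qquad g^{\rm tile}=\min_{1\le a\le K}|y_3-a/K|.$$
Summing over $(u,v)$ as for (5) shows that the first test passes exactly when $(y_1,y_2)$ is uniform on $G_\ell^2$. The second passes exactly when every atom has $y_3=a/K$ for some tile $a$. The support of $\nu_{\ell+2}$ thus gives each cell of the square a nonempty set of tiles.

**Round $\ell+3$.** The first test is $g^{\rm cell}$ again. For a vector $e$, put $[e]=(\delta/K-\|e\|_\infty)_+$. The second test is the maximum of $g^{\rm tile}$ and the following terms.

- The terms $[(y_1-\omega_1-d_1\delta,\ y_2-\omega_2-d_2\delta,\ \omega_3-a/K,\ y_3-b/K)]$, in three cases: $d=(0,0)$ and $a\ne b$; $d=(1,0)$ and $(a,b)\notin\mathsf H$; $d=(0,1)$ and $(a,b)\notin\mathsf V$.
- The terms $[(y_1-i\delta,\ y_2,\ y_3-b/K)]$ for $i<\ell$ and $b\ne w_i$.

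This test is nonnegative. It therefore passes exactly when it vanishes for all $\omega\in\operatorname{supp}\nu_{\ell+2}$ and $y\in\operatorname{supp}\nu_{\ell+3}$.

If both tests pass, the second support also gives each cell a nonempty set of tiles. All coordinates in the brackets are then multiples of $\delta/K$, so $[e]>0$ if and only if $e=0$. The terms with $d=(0,0)$ force both supports to be the graph of a single map $\tau$. The other terms force $\tau$ to be a valid tiling. Conversely, the uniform law on the graph of a valid tiling passes both of the last two rounds.

So all $L$ rounds can be passed exactly if and only if a tiling exists. If one exists, Lemma 5.2(iii) gives $\mathrm{OPT}=T+1$. Otherwise (1) and Lemma 5.2(ii) give $\mathrm{OPT}\le L\le T^\alpha$.

The game has $3\cdot3+2\cdot7+2+6=31$ states and 3 actions. Its formulas can be written in polynomial time, because $1/n$ is produced by the dynamics and never appears as a constant. ∎
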